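\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\calclayout

\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{theorem}{Theorem}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\co}{\mathrm{co\,}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}

\title[A counterexample with explicit cycles]{A counterexample to De Pierro's conjecture with explicit under-relaxed cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When finitely many compact convex sets have no common point, the $\varepsilon$-under-relaxed cyclic projection method settles into a limit cycle. De Pierro conjectured that these cycles tend to a least squares solution as $\varepsilon\downarrow0$. Cominetti, Roshchina and Williamson disproved this with three compact convex sets in $\R^3$ whose $\varepsilon$-cycles are unique and have no limit. We give a short proof of their theorem. After changing one of their sets, we solve the cycle equations in closed form: for every $\varepsilon\in(0,1]$ there is exactly one solution, and it lies at height $\sin(1/\varepsilon)$.
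\end{abstract}

\maketitle

\section{Introduction}

A standard way to look for a common point of nonempty closed convex sets $C_1,\dots,C_m$ in a Hilbert space $\HH$ is to project onto them in turn. If one of the sets is bounded, the iterates approach a cycle in the weak topology, even when there is no common point \cite{GPR}. For two sets the cycles are the pairs of points at minimal distance \cite{CG}. For three or more sets there is no fixed function whose minimisers over $C_1\times\dots\times C_m$ are always the cycles \cite{BCC12}. Under-relaxation was expected to restore a link with optimisation, by driving the cycles towards the least squares set
\begin{equation}\label{eq:ls}
S=\argmin_{u\in\HH}\sum_{i=1}^m\|u-\Pi_{C_i}(u)\|^2 .
\end{equation}
Here $\Pi_C(u)$ is the point of the closed convex set $C$ nearest to $u$, that is, the only $w\in C$ for which
\begin{equation}\label{eq:proj}
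\langle v-w,u-w\rangle\le0\qquad\forall v\in C.
\end{equation}

Given $\varepsilon\in(0,1]$, the under-relaxed method visits the sets in cyclic order, but each time covers only the fraction $\varepsilon$ of the way to the projection. An \emph{$\varepsilon$-cycle} is a closed loop of this method, namely a tuple $(u_1,\dots,u_m)$ such that
\begin{equation}\label{eq:cycle}
u_i=(1-\varepsilon)u_{i-1}+\varepsilon\,\Pi_{C_i}(u_{i-1}),\qquad i=1,\dots,m,
\end{equation}
with indices read modulo $m$. As soon as \eqref{eq:cycle} is solvable, the successive loops of the method converge weakly to an $\varepsilon$-cycle $\mathbf u^\varepsilon$, which may depend on the starting point \cite{BR}. We are concerned with the following part of a conjecture made in \cite{DP}.

\begin{conjecture}[De Pierro]\label{conj}
If $S\neq\emptyset$, then for each fixed starting point the cycles $\mathbf u^\varepsilon$ tend as $\varepsilon\downarrow0$ to a tuple $(\bar u,\dots,\bar u)$ with $\bar u\in S$.
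\end{conjecture}

This is true for affine subspaces of $\R^n$ \cite{CEG}, for regular families of closed affine subspaces of $\HH$ \cite{BE}, and for convex sets under various extra hypotheses \cite{BCC14}; see \cite{CZ} for a survey. Cominetti, Roshchina and Williamson showed that it fails in general.

\begin{theorem}[{\cite[Theorem 1]{CRW}}]\label{thm:main}
There are compact convex sets $C_1,C_2,C_3\subseteq\R^3$ which have exactly one $\varepsilon$-cycle $\mathbf u^\varepsilon$ for every $\varepsilon\in(0,1]$, and for which $\mathbf u^\varepsilon$ has no limit as $\varepsilon\downarrow0$.
\end{theorem}

Compactness gives $S\neq\emptyset$, and uniqueness makes Conjecture~\ref{conj} fail for every starting point. Our purpose is to give a simpler proof of Theorem~\ref{thm:main}. The only earlier proof we know is the one in \cite{CRW}, and we start from the same configuration.

\begin{example}[{\cite[Example 1]{CRW}}]\label{ex}
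Let $a=(-2,2)$ and $b=(2,2)$, take the vertical segments
\begin{equation}\label{eq:segments}
C_1:=\{a\}\times[-1,1],\qquad C_2:=\{b\}\times[-1,1],
\end{equation}
and let the third set be the cylinder $\{(x,y,z)\,|\,x^2+y^2\le1,\ |z|\le1\}$. Here there is an $\varepsilon$-cycle at every height in $[-1,1]$. The corresponding projections onto the cylinder fill a vertical segment, which travels along the lateral surface as $\varepsilon$ varies.
\end{example}

The idea of \cite{CRW} is to cut the cylinder down so that a single, oscillating, height is selected. The set used there is the closed convex hull of a sequence of points taken alternately from the top and bottom rims. Its shadow on the horizontal plane is a polygon with infinitely many sides, so its cycles are in general not those of Example~\ref{ex} and have to be located anew. This takes a correspondence between spatial and planar cycles, a general existence theorem, a contraction argument for uniqueness, and a study of $\varepsilon$ as a function of the projected point along each side of the polygon.

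We instead keep one point of \emph{every} travelling segment, which leaves exactly one of the cycles of Example~\ref{ex} for each $\varepsilon$. There is then no polygon to analyse. The system \eqref{eq:cycle} reduces to one equation, and solving it gives existence, uniqueness and divergence together, the endpoint $\varepsilon=1$ included. The only facts used without proof are \eqref{eq:proj} and the compactness of the convex hull of a compact subset of $\R^n$ \cite[Theorem 17.2]{Rock}.

Besides the configuration, several ingredients have appeared before. It is shown in \cite[Proposition 1]{CRW} that the cycles are horizontal. The horizontal part of our equation \eqref{eq:key} occurs in the proof of \cite[Proposition 3]{CRW}, where it is used to express $\varepsilon$ through the projected point. The weighted mean $q_t$ below appears, for two parallel lines in the plane, in \cite[Example 2.4]{BCC14}, a variant of an example in \cite{DP}. Prescribing heights over a circle and taking the convex hull is an old device for building counterexamples, \emph{cf.}~\cite{Kruskal}.

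We define the sets in \S\ref{sec:sets}, reduce \eqref{eq:cycle} to a single equation in \S\ref{sec:reduction}, and solve that equation in \S\ref{sec:proof}.

\section{The counterexample}\label{sec:sets}

We write points of $\R^3$ as $u=(u',u_z)$, with horizontal part $u'\in\R^2$ and height $u_z\in\R$. The sets $C_1$ and $C_2$ are the segments \eqref{eq:segments}. For $t\in[0,1]$ put
$$
q_t:=\frac{(1-t)a+b}{2-t}=\Big(\frac{2t}{2-t},\,2\Big),\qquad c_t:=\frac{q_t}{\|q_t\|}.
$$
The $q_t$ are distinct points of the line $y=2$, so $\|q_t\|>1$ and the unit vectors $c_t$ are distinct. Now take the closed topologist's sine curve
$$
\Gamma:=\{(t,\sin(1/t))\,|\,0<t\le1\}\cup\big(\{0\}\times[-1,1]\big),
$$
wrap it onto the cylinder, and form the convex hull:
$$
K:=\{(c_t,z)\,|\,(t,z)\in\Gamma\},\qquad C_3:=\co K.
$$
The set $K$ is a continuous image of the compact set $\Gamma$, so $C_3$ is compact. All points of $C_1$, $C_2$ and $C_3$ have height in $[-1,1]$. The one further property we need is that each of the points
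$$
p_t:=(c_t,\sin(1/t))\in C_3,\qquad 0<t\le1,
$$
is exposed by the plane tangent to the cylinder there.

\begin{proposition}\label{prop:exposed}
For all $t\in(0,1]$ and $v\in C_3$ we have $\langle v'-c_t,\,q_t-c_t\rangle\le0$, with equality only if $v=p_t$.
\end{proposition}

\begin{proof}
Since $q_t-c_t$ is a positive multiple of $c_t$, the claim is that $\langle v',c_t\rangle\le1$, with equality only if $v=p_t$. For $v=(c_s,z)\in K$ this is the Cauchy--Schwarz inequality, in which equality forces $s=t$ and hence $z=\sin(1/t)$. The inequality passes to convex combinations of points of $K$, and it is strict as soon as a point other than $p_t$ has positive weight.
\end{proof}

\section{Reduction to one equation}\label{sec:reduction}

By \eqref{eq:cycle}, a cycle is determined by any one of its points. We work with the second.

\begin{proposition}\label{prop:key}
Let $\varepsilon\in(0,1]$, $\lambda=1-\varepsilon$ and $\theta=\frac{1+\lambda}{1+\lambda+\lambda^2}$. A point $u\in\R^3$ is the second point of an $\varepsilon$-cycle for $C_1,C_2,C_3$ if and only if
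\begin{equation}\label{eq:key}
u-w=\theta\,(q_\varepsilon-w',\,0),\qquad\text{where } w=\Pi_{C_3}(u).
\end{equation}
\end{proposition}

\begin{proof}
Run one loop of the method from $u$:
$$
u_3=\lambda u+\varepsilon w,\qquad
u_1=\lambda u_3+\varepsilon\,\Pi_{C_1}(u_3),\qquad
u_2=\lambda u_1+\varepsilon\,\Pi_{C_2}(u_1).
$$
We must show that $u_2=u$ is equivalent to \eqref{eq:key}. Each of these conditions implies $|u_z|\le1$. Indeed, the three projections have height in $[-1,1]$, so $u_2=u$ gives $|u_z|\le\lambda^3|u_z|+1-\lambda^3$, while \eqref{eq:key} gives $u_z=w_z$.

Assume therefore that $|u_z|\le1$. Then $u_3$ has height in $[-1,1]$, so the steps towards $C_1$ and $C_2$ preserve the height and move the horizontal part towards $a$ and $b$ respectively. Thus
$$
u_2=\big(\lambda^3u'+\varepsilon\lambda^2w'+\varepsilon(\lambda a+b),\ \lambda u_z+\varepsilon w_z\big).
$$
Substituting $\lambda a+b=(1+\lambda)q_\varepsilon$ and $1-\lambda^3=\varepsilon(1+\lambda+\lambda^2)$ we get
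$$
u_2-u=\varepsilon\,\big((1+\lambda)(q_\varepsilon-w')-(1+\lambda+\lambda^2)(u'-w'),\ w_z-u_z\big),
$$
which vanishes exactly when \eqref{eq:key} holds.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $\varepsilon\in(0,1]$ and write $p,q,c$ for $p_\varepsilon,q_\varepsilon,c_\varepsilon$. We claim that \eqref{eq:key} has exactly one solution, namely
\begin{equation}\label{eq:solution}
u=p+\theta\,(q-c,\,0).
\end{equation}

For this $u$, Proposition~\ref{prop:exposed} gives $\langle v-p,u-p\rangle=\theta\langle v'-c,q-c\rangle\le0$ for all $v\in C_3$. Hence $\Pi_{C_3}(u)=p$ by \eqref{eq:proj}, and \eqref{eq:key} holds.

Conversely, let $u$ be any solution of \eqref{eq:key}. Taking $v=p$ in \eqref{eq:proj} and dividing by $\theta>0$, we obtain $\langle c-w',q-w'\rangle\le0$, that is,
$$
\|w'-c\|^2\le\langle w'-c,\,q-c\rangle .
$$
By Proposition~\ref{prop:exposed} the right-hand side is negative unless $w=p$. So $w=p$, and \eqref{eq:key} becomes \eqref{eq:solution}.

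By Proposition~\ref{prop:key} there is therefore exactly one $\varepsilon$-cycle $\mathbf u^\varepsilon$. Its second point \eqref{eq:solution} has height $\sin(1/\varepsilon)$, which has no limit as $\varepsilon\downarrow0$. \qed

\begin{remark}
The cluster points of $\mathbf u^\varepsilon$ can be read off from \eqref{eq:solution}. As $\varepsilon\downarrow0$ we have $c\to(0,1)$, $q\to(0,2)$ and $\theta\to\frac23$. The horizontal parts of all three points of the cycle thus tend to $(0,\frac53)$, while their common height is $\sin(1/\varepsilon)$. So the cluster points are the triples $(\bar u,\bar u,\bar u)$ with $\bar u\in\{(0,\frac53)\}\times[-1,1]$. The same description is stated for the original sets in \cite[Remark 1]{CRW}.
\end{remark}

\begin{remark}
We may replace $\sin(1/t)$ by any continuous function $h:(0,1]\to[-1,1]$. The set $\Gamma$ stays compact, and the same proof shows that the unique $\varepsilon$-cycle lies at height $h(\varepsilon)$. The height of the cycle can thus be prescribed freely as a continuous function of the relaxation parameter.
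\end{remark}

\begin{remark}
The third set of \cite{CRW} is obtained from our construction by taking for $\Gamma$ the closure of $\{(\varepsilon_k,(-1)^k)\,|\,k\ge1\}$, where $1=\varepsilon_1>\varepsilon_2>\cdots$ and $\varepsilon_k\to0$. For that set our argument applies unchanged at $\varepsilon=\varepsilon_k$ and gives a unique cycle, at height $(-1)^k$. Using a whole curve is what lets it cover every $\varepsilon\in(0,1]$.
\end{remark}

\end{document}
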